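# A short proof of Varron's Donsker theorem for generalized empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Varron (2014) proved a Donsker theorem for random discrete measures with conditionally i.i.d. atoms and asymptotically negligible weights. It assumes a pointwise separable class with a finite uniform entropy integral, a uniformly square integrable envelope, and an asymptotic total boundedness condition. We prove that theorem, under the same assumptions, with a single symmetrization. A quadratic offset removes the need to estimate the empirical radius of the class, so neither a Glivenko-Cantelli theorem for squares nor a contraction principle is used. Characteristic functions replace Zaitsev's bounds in the treatment of the marginals.

**MSC subject classifications:** 60F17, 60G57, 60E15.

**Keywords and phrases:** Empirical processes, random measures, uniform entropy, offset symmetrization.

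**Contents:** 1. Introduction. 2. Main results. 3. An application of Theorem 2. 4. Proofs. References.

## 1. Introduction

The central limit theorem of Koltchinskii (1981) and Pollard (1982) is usually proved in two stages. Symmetrization and chaining first bound the oscillations of the empirical process in terms of a random radius, the largest empirical $L^2$ norm of a small increment. A second empirical process, indexed by the squared increments, is then analysed to show that this radius is small. Varron (2014) followed this plan to extend the theorem to infinitely many random weights. This note proves his extension without the second stage. The only result borrowed from empirical process theory is Dudley's entropy bound.

We first recall the setting. Let $\mathbb S$ be the set of nonnegative summable sequences $\boldsymbol p=(p_i)_{i\ge1}$, with its product $\sigma$-algebra, and write $\|\boldsymbol p\|_r$ for the $\ell^r$ norm. For each $n$, let $\boldsymbol\beta_n=(\beta_{i,n})_{i\ge1}$ be a random element of $\mathbb S$, and let $(\mathbf P_{n,\boldsymbol p})_{\boldsymbol p\in\mathbb S}$ be a Markov kernel into a measurable space $(\mathfrak X,\mathcal X)$. Given $\boldsymbol\beta_n$, the variables $(Y_{i,n})_{i\ge1}$ are i.i.d. with the random law
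$$P_n:=\mathbf P_{n,\boldsymbol\beta_n}.$$
We write $Q(f)=\int f\,dQ$, $\|f\|_{Q,2}=Q(f^2)^{1/2}$ and $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|z(f)|$.

The class $\mathcal F$ of measurable real functions is assumed pointwise separable: each $f\in\mathcal F$ is the pointwise limit of a sequence $(f^{(k)})$ from a countable subclass $\mathcal F_0$. We fix these sequences, taking them constant when $f\in\mathcal F_0$. The envelope is $F:=1\vee\sup_{f\in\mathcal F_0}|f|$. A process $Z$ indexed by $\mathcal F$ is called *regular* if, outside one null set, $Z(f^{(k)})\to Z(f)$ for all $f\in\mathcal F$. Processes are set to zero on exceptional null sets.

When $\mathbb E F(Y_{1,n})<\infty$, define
$$G_n(f):=\sum_{i\ge1}\beta_{i,n}\big(f(Y_{i,n})-P_n(f)\big),\qquad f\in\mathcal F.$$
Conditioning on $\boldsymbol\beta_n$ shows that $\sum_i\beta_{i,n}F(Y_{i,n})<\infty$ almost surely. Hence $G_n$ is bounded and, by dominated convergence, regular.

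When $\mathbb E F^2(Y_{1,n})<\infty$, let $W_n$ denote the mixture of the $P_n$-Brownian bridges. Its finite-dimensional laws are the averages, over $\boldsymbol\beta_n$, of the centered Gaussian laws with covariances $P_n(fg)-P_n(f)P_n(g)$.

Finally, $N(t,\mathcal H,Q)$ is the least number of $L^2(Q)$ balls of radius $t$, with arbitrary centers, that cover a class $\mathcal H$. If $H$ is a measurable envelope of $\mathcal H$, put
$$J(\delta,\mathcal H,H):=\sup_Q\int_0^\delta\sqrt{1+\log N\big(t\|H\|_{Q,2},\mathcal H,Q\big)}\,dt.$$
Such suprema run over the probability measures under which the envelope has a finite, nonzero $L^2$ norm. The letter $C$ denotes universal constants.

## 2. Main results

The following statement is Theorem 2 of Varron (2014).

**Theorem 1.** *Suppose that $\|\boldsymbol\beta_n\|_2=1$ almost surely, that $\|\boldsymbol\beta_n\|_4\to0$ in probability, and that $\mathbb EF^2(Y_{1,n})<\infty$ for every $n$. Suppose also that*
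$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb E\big[F^2(Y_{1,n})\mathbf 1_{\{F(Y_{1,n})\ge M\}}\big]=0,\tag{1}$$
$$\int_0^\infty\sqrt{\log\sup_QN\big(t\|F\|_{Q,2},\mathcal F,Q\big)}\,dt<\infty.\tag{2}$$
*Then $W_n$ has a regular version, and for every such version $\|W_n\|_{\mathcal F}$ is measurable and almost surely finite.*

*Suppose further that $\mathcal F$ is totally bounded for a semimetric $\rho_0$ such that, for all $\delta>0$,*
$$\lim_{r\to0}\limsup_{n\to\infty}\mathbb P^*\Big(\sup_{f,g\in\mathcal F,\ \rho_0(f,g)\le r}\|f-g\|_{P_n,2}>\delta\Big)=0.\tag{3}$$
*Then, for any regular versions of the $W_n$,*
$$d_{BL}(G_n,W_n):=\sup_B\big|\mathbb E^*B(G_n)-\mathbb E^*B(W_n)\big|\to0,$$
*where $B$ ranges over the $1$-Lipschitz maps from $\ell^\infty(\mathcal F)$ to $[-1,1]$, and stars denote outer probabilities and expectations.*

**Remark 2.1.** Condition (11) of Varron (2014) is written with a limit superior in outer probability, defined in Varron (2016, §3.2), and it implies (3). Varron introduces $W_n$ as the coordinate process on $\mathbb R^{\mathcal F}$ and treats it as determined by its values on $\mathcal F_0$. Regularity makes this choice of version explicit, and is no restriction when $\mathcal F=\mathcal F_0$. For uncountable $\mathcal F$ a choice is unavoidable, because the bounded paths have inner measure zero for the product $\sigma$-algebra.

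The main work lies in an inequality for nonrandom weights.

**Theorem 2.** *Let $\boldsymbol p\in\mathbb S$ satisfy $\|\boldsymbol p\|_2=1$, let $(Y_i)$ be i.i.d. with law $P$, and put $G(h):=\sum_ip_i(h(Y_i)-P(h))$. Let $\mathcal H$ be a countable class of measurable functions with envelope $H$, where $0<P(H^2)<\infty$, and assume that $P(h^2)\le\sigma^2$ for all $h\in\mathcal H$. Then, for all $\delta,\lambda>0$, with $J:=J(\delta,\mathcal H,H)$,*
$$\mathbb E\|G\|_{\mathcal H}\le C\Big(J\|H\|_{P,2}+\frac{J^2}{\lambda\delta^2}+\lambda\sigma^2+\lambda P\big(H^2\mathbf 1_{\{\lambda\|\boldsymbol p\|_\infty H>1\}}\big)\Big).\tag{4}$$

**Remark 2.2.** The argument relates to earlier work as follows.

1. Varron (2014) controls the random radius by proving a weighted Glivenko-Cantelli theorem, estimating the covering numbers of $\{(f-g)^2\}$, and applying that theorem with weights $\beta_{i,n}^2$. He treats the marginals by truncation and the Gaussian approximation of Zaitsev (1987). None of these steps is needed here.

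2. For equal weights and varying laws, the closest limit theorem is that of Sheehy and Wellner (1992). Finitely many nonrandom weights fall within the framework of Alexander (1987). The standard proofs of such results also contain the second stage (see Van der Vaart and Wellner (1996, Theorems 2.5.2, 2.8.3 and 2.11.1)).

3. Equicontinuity can also be derived from local maximal inequalities, of which (4) is a weighted variant. See Giné and Koltchinskii (2006), Van der Vaart and Wellner (2011) and, for square integrable envelopes, Chernozhukov et al. (2014). In the last two papers the random radius reappears inside the proof. It is bounded by symmetrizing the squares, applying the contraction principle and solving an implicit inequality.

4. Symmetrization with a quadratic offset, and the bound on the offset process by a finite maximum plus an entropy integral, come from the work of Liang et al. (2015) on regression. See also Zhivotovskiy and Hanneke (2016, Lemma 5), who trace shifted processes to Wegkamp and to Lecué and Mitchell, and the related symmetrization of Panchenko (2003). Liang et al. separate the linear and quadratic parts and use contraction. We keep them together in the single function $u+u^2$ and apply the device to equicontinuity. We have not found this proof of a Donsker theorem elsewhere. The characteristic function and finite approximation steps are classical.

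In §3 we give a quick application of Theorem 2. Both theorems are proved in §4, which does not depend on §3.

## 3. An application of Theorem 2

For bounded classes, a choice of $\lambda$ gives the inequality of Van der Vaart and Wellner (2011) with general weights.

**Corollary 1.** *In the setting of Theorem 2, assume that $H\le1$, that $J<\infty$ and that $P(h^2)\le\delta^2P(H^2)$ for all $h\in\mathcal H$. Then*
$$\mathbb E\|G\|_{\mathcal H}\le C\Big(J\|H\|_{P,2}+\|\boldsymbol p\|_\infty\frac{J^2}{\delta^2}\Big).$$

*Proof.* Take $\sigma=\delta\|H\|_{P,2}$ and $\lambda=\min\{1/\|\boldsymbol p\|_\infty,\ J/(\delta^2\|H\|_{P,2})\}$ in (4). The last term vanishes. ∎

For $n$ weights equal to $n^{-1/2}$, only finitely supported measures $Q$ enter the proof, and we recover their Theorem 2.1 for countable classes.

## 4. Proofs

We use Dudley's bound in the following form (Van der Vaart and Wellner (1996, Corollary 2.2.8)). Let $T\subset L^2(Q)$ be countable. Suppose that a process $X$ satisfies
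$$\mathbb Ee^{s(X(f)-X(g))}\le e^{s^2\|f-g\|_{Q,2}^2/2}\qquad(s\in\mathbb R,\ f,g\in T).$$
Then, for every $r>0$,
$$\mathbb E\sup_{\|f-g\|_{Q,2}\le r}|X(f)-X(g)|\le C\int_0^r\sqrt{\log N(t,T,Q)}\,dt.\tag{5}$$
Recall also that independent uniform signs $(\varepsilon_i)$ satisfy
$$\mathbb E\exp\Big(\sum_i\varepsilon_ia_i\Big)\le\exp\Big(\frac12\sum_ia_i^2\Big).\tag{6}$$

### Proof of Theorem 2

By monotone convergence we may assume that $\mathcal H$ is finite. We may also assume that $\mathcal H=-\mathcal H$, since adding the negatives at most doubles the covering numbers. Thus $\|G\|_{\mathcal H}=\max_hG(h)$. Put
$$u_i(h):=\lambda p_ih(Y_i)\mathbf 1_{\{\lambda p_iH(Y_i)\le1\}}\in[-1,1],\qquad v_i(h):=u_i(h)+u_i(h)^2.$$
We often omit the argument $h$. All series below converge absolutely, almost surely and in $L^1$, because $\boldsymbol p$ is summable. Since
$$|\lambda p_ih(Y_i)-u_i(h)|\le\lambda^2p_i^2H^2(Y_i)\mathbf 1_{\{\lambda\|\boldsymbol p\|_\infty H(Y_i)>1\}},$$
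we have
$$\lambda\,\mathbb E\|G\|_{\mathcal H}\le\mathbb E\max_h\sum_i(u_i-\mathbb Eu_i)+2\lambda^2P\big(H^2\mathbf 1_{\{\lambda\|\boldsymbol p\|_\infty H>1\}}\big).\tag{7}$$

Define $u_i'$ and $v_i'$ in the same way from an independent copy $(Y_i')$ of the sample. The proof rests on the identity
$$u_i-u_i'-2u_i'^2=(v_i-v_i')-(u_i^2+u_i'^2).$$
Exchanging $Y_i$ and $Y_i'$ changes the sign of the first bracket and preserves the second. Let $(\varepsilon_i)$ be uniform signs, independent of each other and of both samples. The bound $\sum_i\mathbb Eu_i^2\le\lambda^2\sigma^2$ and Jensen's inequality give
$$
\begin{aligned}
\mathbb E\max_h\sum_i(u_i-\mathbb Eu_i)-2\lambda^2\sigma^2
&\le\mathbb E\max_h\sum_i\big(u_i-u_i'-2u_i'^2\big)\\
&=\mathbb E\max_h\sum_i\big(\varepsilon_i(v_i-v_i')-u_i^2-u_i'^2\big)\\
&\le2\,\mathbb E\max_h\big(R(h)-U(h)\big),
\end{aligned}\tag{8}
$$
where $R:=\sum_i\varepsilon_iv_i$ and $U:=\sum_iu_i^2$.

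Now fix the sample, write $\mathbb E_\varepsilon$ for expectation over the signs, and consider the probability measure $Q:=\sum_ip_i^2\delta_{Y_i}$. Almost surely $Q(H^2)<\infty$. If $Q(H^2)=0$ then $R=U=0$, so assume otherwise.

The map $u\mapsto u+u^2$ is $3$-Lipschitz on $[-1,1]$, whence
$$\sum_i\big(v_i(h)-v_i(g)\big)^2\le9\lambda^2\|h-g\|_{Q,2}^2.$$
By (6), Dudley's bound therefore applies to $R/(3\lambda)$. Moreover $|v_i|\le2|u_i|$, so (6) also gives
$$\mathbb E_\varepsilon\,e^{(R(h)-U(h))/2}\le1\qquad\text{for every }h\in\mathcal H.\tag{9}$$
This holds whatever the size of $\|h\|_{Q,2}$, which is why no empirical radius has to be estimated.

Partition $\mathcal H$ into $N\le N(\delta\|H\|_{Q,2},\mathcal H,Q)$ cells of diameter at most $2\delta\|H\|_{Q,2}$. In the $j$th cell choose a point $h_j$ that minimizes $U$. Then
$$\max_h(R-U)(h)\le\max_{j\le N}(R-U)(h_j)+\max_{\|h-g\|_{Q,2}\le2\delta\|H\|_{Q,2}}|R(h)-R(g)|.$$
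By Jensen's inequality and (9), the first term has expectation at most
$$2\log\sum_{j\le N}\mathbb E_\varepsilon\,e^{(R-U)(h_j)/2}\le2\log N\le2J^2/\delta^2.$$
By (5), the second has expectation at most $C\lambda J\|H\|_{Q,2}$. Both estimates use that covering numbers decrease with the radius. Since $\mathbb E\|H\|_{Q,2}\le\|H\|_{P,2}$, we obtain
$$\mathbb E\max_h(R-U)(h)\le2J^2/\delta^2+C\lambda J\|H\|_{P,2}.$$
Together with (7) and (8), this proves (4). ∎

### Proof of Theorem 1

By (1) and the integrability of each term, the sequence $F^2(Y_{1,n})$ is uniformly integrable. Put
$$K:=\sup_n\big(\mathbb EF^2(Y_{1,n})\big)^{1/2},\qquad m_n:=\|\boldsymbol\beta_n\|_\infty,\qquad J(\delta):=J(\delta,\mathcal F,F).$$
Then $1\le K<\infty$, and $m_n\le\|\boldsymbol\beta_n\|_4\to0$ in probability. By (2), $J(\delta)$ is finite and tends to $0$ with $\delta$.

**Step 1: Convergence of the marginals**

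Fix $f_1,\dots,f_d\in\mathcal F$ and a linear combination $g$ of them, and extend $G_n$ and $W_n$ linearly. Put
$$X_n:=g(Y_{1,n})-P_n(g),\qquad s_n^2:=\mathbb E(X_n^2\mid\boldsymbol\beta_n).$$
The function $|g|$ is bounded by a multiple of $F$, and conditional expectations preserve uniform integrability. Hence $(X_n^2)$ and $(s_n^2)$ are uniformly integrable. We have
$$\mathbb Ee^{\mathrm iG_n(g)}=\mathbb E\prod_j\mathbb E\big(e^{\mathrm i\beta_{j,n}X_n}\mid\boldsymbol\beta_n\big),\qquad\mathbb Ee^{\mathrm iW_n(g)}=\mathbb E\prod_je^{-\beta_{j,n}^2s_n^2/2}.$$
Both $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|$ and $|e^{-x^2/2}-1+x^2/2|$ are at most $x^2(1\wedge|x|)$. Compare the $j$th factor of each product with $1-\beta_{j,n}^2s_n^2/2$, and use $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$, which is valid in the unit disc. As $\sum_j\beta_{j,n}^2=1$, this gives
$$\big|\mathbb Ee^{\mathrm iG_n(g)}-\mathbb Ee^{\mathrm iW_n(g)}\big|\le\mathbb E\big[X_n^2(1\wedge m_n|X_n|)+s_n^2(1\wedge m_ns_n)\big].$$
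The right side tends to $0$ by uniform integrability.

The vectors $(G_n(f_j))_{j\le d}$ and $(W_n(f_j))_{j\le d}$ are bounded in $L^2$, hence tight. Every subsequence thus has a further subsequence along which both converge in law, and the two limits have the same characteristic function. Since $d_{BL}$ metrizes weak convergence on $\mathbb R^d$ with the maximum norm,
$$d_{BL}\big((G_n(f_j))_{j\le d},(W_n(f_j))_{j\le d}\big)\to0.\tag{10}$$

**Step 2: Asymptotic equicontinuity**

For a process $Z$ defined jointly with $\boldsymbol\beta_n$, consider the measurable quantity
$$\omega_n(Z,\delta):=\sup\big\{|Z(f)-Z(g)|:\ f,g\in\mathcal F_0,\ \|f-g\|_{P_n,2}\le\delta\big\}.$$
Given $\boldsymbol\beta_n$, the differences $f-g$ in this supremum form a countable class $\mathcal H$ with envelope $2F$. Taking differences of centers shows that $J(\delta,\mathcal H,2F)\le\sqrt2J(\delta)$. Apply Theorem 2 conditionally, with $\sigma=\delta$ and $\lambda=J(\delta)/\delta^2$, and integrate:
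$$\mathbb E\,\omega_n(G_n,\delta)\le CKJ(\delta)+C\lambda\,\mathbb E\big[F^2(Y_{1,n})\mathbf 1_{\{2\lambda m_nF(Y_{1,n})>1\}}\big].$$
For fixed $\delta$ the last term tends to $0$ by uniform integrability, so
$$\limsup_n\mathbb E\,\omega_n(G_n,\delta)\le CKJ(\delta).\tag{11}$$

Next, realize $(W_n(f))_{f\in\mathcal F_0}$ on an extension of the probability space so that, given $\boldsymbol\beta_n$, it is a $P_n$-Brownian bridge. This is possible because the covariances are measurable in $\boldsymbol\beta_n$. Its increments have conditional variances at most $\|f-g\|_{P_n,2}^2$, so (5) and $F\ge1$ give
$$\mathbb E\,\omega_n(W_n,\delta)\le CJ(\delta)\,\mathbb E\|F\|_{P_n,2}\le CKJ(\delta).\tag{12}$$
By monotonicity, $\omega_n(W_n,\delta)\to0$ almost surely as $\delta\to0$. Thus $W_n$ is uniformly continuous on $\mathcal F_0$ for $\|\cdot\|_{P_n,2}$.

For this seminorm, $\mathcal F$ is totally bounded by (2), and $f^{(k)}\to f$ by dominated convergence. The continuous extension of $W_n$ to $\mathcal F$ is therefore bounded and regular, and it has the required marginals. Every regular version has the same law on $\mathbb R^{\mathcal F_0}$ and satisfies $\|W_n\|_{\mathcal F}=\|W_n\|_{\mathcal F_0}$. This proves the first assertion.

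**Step 3: Conclusion**

Fix $\delta>0$. By (3), there is $r>0$ for which the events
$$A_n:=\Big\{\sup_{f,g\in\mathcal F_0,\ \rho_0(f,g)\le r}\|f-g\|_{P_n,2}>\delta\Big\}$$
satisfy $\limsup_n\mathbb P(A_n)\le\delta$. Partition $\mathcal F_0$ into finitely many cells of $\rho_0$-diameter at most $r$, with representatives $f_1,\dots,f_d$. For $f\in\mathcal F$, let $\pi f$ be the representative of a cell that contains $f^{(k)}$ for infinitely many $k$. Every regular process $Z$ then satisfies
$$\|Z-Z\circ\pi\|_{\mathcal F}=\|Z-Z\circ\pi\|_{\mathcal F_0}.$$

Let $Z$ be $G_n$ or $W_n$, and let $B$ be as in the theorem. The variable $B(Z\circ\pi)$ is a $1$-Lipschitz function of $(Z(f_j))_{j\le d}$, bounded by $1$. In particular it is measurable, and
$$\big|\mathbb E^*B(Z)-\mathbb EB(Z\circ\pi)\big|\le\mathbb E\big[2\wedge\|Z-Z\circ\pi\|_{\mathcal F_0}\big].$$
The right side depends only on the law of $Z$ on $\mathbb R^{\mathcal F_0}$, so for $W_n$ it can be computed with the version of Step 2. It is at most $2\mathbb P(A_n)+\mathbb E\,\omega_n(Z,\delta)$. Now (10), (11) and (12) yield
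$$\limsup_nd_{BL}(G_n,W_n)\le4\delta+CKJ(\delta).$$
Letting $\delta\to0$ completes the proof. ∎

**Remark 4.1.** The Glivenko-Cantelli theorem of Varron (2014, Theorem 1) was not used above. For completeness we recall it with its classical proof, which is essentially his.

Assume that $\|\boldsymbol\beta_n\|_1=1$, that $\|\boldsymbol\beta_n\|_2\to0$ in probability, and that $(F(Y_{1,n}))$ is uniformly integrable. Let $N_n$ be the covering number at radius $t$ of $\{f\mathbf 1_{\{F\le M\}}:f\in\mathcal F\}$ in $L^1(\sum_i\beta_{i,n}\delta_{Y_{i,n}})$. If $\|\boldsymbol\beta_n\|_2^2\log N_n\to0$ in probability for all $t,M>0$, then $\mathbb E\|G_n\|_{\mathcal F}\to0$.

Indeed, truncation and ordinary symmetrization given $\boldsymbol\beta_n$ yield
$$\mathbb E\|G_n\|_{\mathcal F}\le2\,\mathbb E\big[F(Y_{1,n})\mathbf 1_{\{F(Y_{1,n})>M\}}\big]+2\,\mathbb ET_n,$$
where
$$T_n:=\mathbb E_\varepsilon\sup_{f\in\mathcal F_0}\Big|\sum_i\varepsilon_i\beta_{i,n}(f\mathbf 1_{\{F\le M\}})(Y_{i,n})\Big|\le M.$$
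Choosing one member of the truncated class in each ball and using (6) gives $T_n\le2t+M\|\boldsymbol\beta_n\|_2\sqrt{2\log(2N_n)}$. Hence $\limsup_n\mathbb ET_n\le2t$. Let $t\to0$ and then $M\to\infty$.
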